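\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\T}{^{\intercal}}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ITT}{{\rm ITT}}

\begin{document}

\title{Exactly Unbiased Ratio Estimators of Overall and Heterogeneous Intent-to-Treat Effects in Cluster Randomized Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Intent-to-treat (ITT) effects in cluster randomized trials are often estimated by ratio estimators, that is, by least squares within each arm. These estimators are affine-invariant but biased over the randomization, and Park and Kang accept the bias as the price of invariance. We ask whether it can be removed by changing only the weights, keeping both complete randomization and the least squares form. For the overall effect, we give a necessary and sufficient condition on the cluster sizes. For heterogeneous effects, we replace an inverse probability weight $1/\rho$ by $(I-H)(\rho I-H)^{-1}$, where $H$ is a running leverage matrix. This turns the least squares fit into a martingale and gives an exactly unbiased, affine-invariant estimator. When cross-leverages are small, it is a positively weighted least squares fit with overwhelming probability as long as the leverages stay below the allocation probability, and this threshold is sharp. When leverages are small and every possible arm is well conditioned, the exceptional event can be removed altogether. Under moment conditions and balanced leverages, there is no first-order cost in variance with $J$ clusters and $o(J/\log J)$ covariates.\\
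{\it Keywords:} Affine Invariance, Causal Inference, Leverage, Randomization Inference, Weighted Least Squares
\end{abstract}

\section{Introduction}

\subsection{Motivation: Unbiasedness and Affine Invariance in Cluster Randomized Trials}

In a cluster randomized trial (CRT), the design fixes the number of clusters in each arm but not the number of people. For example, in the reanalysis by \citet{PK} of the Hong Kong influenza trial of \citet{Cowling}, the 45 treated households contain 129 individuals and the 51 control households contain 161. Park and Kang point out a consequence: the usual unbiased estimator of the intent-to-treat (ITT) effect need not simply change sign when the labels of a binary outcome are exchanged. They therefore give up unbiasedness and use ratio estimators, both for the overall ITT effect and for the heterogeneous ITT effect of \citet{DFM}.

The ratio form provides more than invariance. It makes no error when outcomes are linear in the covariates, and it estimates the risk in an arm or a subgroup by an average of observed risks. Additive bias corrections can lose the second property. Suppose two of four clusters, of sizes $1,5,5,9$, are treated. The unbiased estimator of \citet{HR} is affine-invariant, but it gives weights $-0.1$ and $1.1$ to the smallest and largest clusters when they share an arm. It can therefore report a risk difference of $1.1$.

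This paper asks whether the ratio estimators themselves can be made exactly unbiased, under the randomization that was actually used, by a choice of nonnegative weights.

\subsection{Our Contributions and Prior Work}

For the overall ITT effect, we determine exactly which cluster sizes admit an unbiased, affine-invariant estimator that stays in the possible range (Theorem \ref{thm:overall}). Our main results concern the heterogeneous ITT effect. We (i) give explicit weights and an exactly unbiased estimator that is a weighted ratio estimator outside an exceptional event (Theorem \ref{thm:unbiased}), (ii) remove that event for well-conditioned covariates, whose number may be proportional to the number of clusters (Theorem \ref{thm:always}), (iii) find the sharp leverage threshold up to which reweighting works (Theorem \ref{thm:threshold}), and (iv) obtain the limiting variance of Park and Kang's estimator with a growing number of covariates (Theorem \ref{thm:clt}).

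Earlier work reaches exact unbiasedness in two ways. The first changes the design. \citet{Midzuno} samples with probability proportional to total size, and \citet{DW} use the matrix analogue, volume sampling. Neither is available once a trial has been completely randomized. The second adds a correction term or leaves observations out \citep{HR,Mickey,MA,WG,CMA,AGJJ}. In particular, \citet{MA} already have unbiased and location-invariant estimators for CRTs, and the device of \citet{Mickey} extends to regression coefficients. These estimators are not, in general, least squares fits with nonnegative weights. For outcomes with known bounds, \citet{AL} study minimax unbiased estimation by centering at the midpoints. With many covariates, \citet{LD} and \citet{LYW} remove the leading bias additively, and \citet{NLLM} approximately debias the inverse of a subsampled Gram matrix by leverage-dependent rescaling. To our knowledge, no earlier result makes nonnegatively weighted least squares exactly unbiased under complete randomization for general covariates.

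Two ingredients are borrowed. First, the scalar version of our one-step weight was used by \citet{BG} to delete or reweight an edge of a graph while preserving the expected pseudoinverse of its Laplacian. It is also the effective medium formula for diluted resistor networks \citep{Kirk}. We extend it to clusters and regression coefficients, drive it with the trial's own assignment, and analyze when the weights stay positive. Second, the sufficiency part of Theorem \ref{thm:overall} applies the marriage theorem, much as in the theory of reduced-form auctions \citep{Border}, followed by matrix scaling \citep{Sinkhorn}.

\section{Setup}

\subsection{Review: Notation}

There are $J$ clusters, of sizes $n_1,\ldots,n_J$ with sum $N$. Cluster $j$ has assignment $Z_j\in\{0,1\}$, observed outcome vector $Y_j$, and an $n_j\times p$ matrix $X_j$ of pre-treatment covariates whose first column is $\one$. Symbols without a cluster index denote stacked vectors and matrices. For a set $S$ of clusters, let $M_S=\sum_{j\in S}X_j\T X_j$. We assume that $M=X\T X$ is invertible.

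We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semi-definite order. The blocks of the hat matrix, and two measures of leverage, are
\[
H_{jk}=X_jM^{-1}X_k\T,\qquad \ell=\max_j\|H_{jj}\|,\qquad h=\max_j\tr H_{jj}.
\]
Thus $\ell\le h$ and $h\ge p/J$. When $p=1$, both $\ell$ and $h$ equal $\max_j n_j/N$.

\subsection{Review: Potential Outcomes and Assumptions}

Potential outcomes and covariates are fixed. We use the same two assumptions as the ITT analysis of \citet{PK}.
\begin{itemize}
\item[(A1)] (\textit{Partial Interference}): Cluster $j$ has two potential outcome vectors $Y_j^{\langle 0\rangle},Y_j^{\langle 1\rangle}$, and $Y_j=Y_j^{\langle Z_j\rangle}$.
\item[(A2)] (\textit{Complete Randomization}): The treated clusters form a uniformly random subset of size $m$, where $2\le m\le J-2$.
\end{itemize}
They hold throughout. Interference and noncompliance within clusters are unrestricted. An estimator may use auxiliary random numbers, and expectations average over these as well as over the assignment.

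\subsection{Causal Estimands of Interest and Problem Statement}

The heterogeneous ITT effect is $\beta^*=\beta^{\langle1\rangle}-\beta^{\langle0\rangle}$, where $\beta^{\langle z\rangle}=M^{-1}X\T Y^{\langle z\rangle}$. The overall ITT effect $\tau_\ITT$ is the case $p=1$. An estimator of an effect is \emph{affine-invariant} if replacing every outcome $Y_{ji}$ by $a+bY_{ji}$ multiplies it by $b$, for all real $a,b$.

Each arm is a simple random sample of clusters, so we mostly work with one arm at a time. Write $S$ for the treated arm, $\pi=m/J$, $y=Y^{\langle1\rangle}$ and $\beta=\beta^{\langle1\rangle}$. For the control arm, replace $m$ by $J-m$ and $y$ by $Y^{\langle0\rangle}$. A \emph{weighted ratio estimator} is
\begin{equation}\label{eq:wls}
\beta(W)=\Big(\sum_j X_j\T W_jX_j\Big)^{-1}\sum_jX_j\T W_jy_j ,
\end{equation}
where the $W_j$ are symmetric positive semi-definite, $W_j=0$ for $j\notin S$, and the inverse exists. The weights may depend on the covariates, the assignment and auxiliary random numbers, but not on outcomes. We also use the notation $\beta(W)$ for weights not supported on $S$.

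Adding $Xb$ to $y$ adds $b$ to \eqref{eq:wls}, so a difference of weighted ratio estimators is affine-invariant. Park and Kang take $W_j=I$ on $S$. Our problem is to choose weights with $\E\,\beta(W)=\beta$ for every $y$.

\section{Analyzing the Overall Intent-to-Treat Effect}

Let $m_*=\min(m,J-m)$ and let $n_{(1)}\le\cdots\le n_{(J)}$ be the ordered cluster sizes. Consider the condition
\begin{equation}\label{eq:hall}
\frac{n_{(1)}+\cdots+n_{(k)}}{N}\ \ge\ \binom{k}{m_*}\Big/\binom{J}{m_*},\qquad k=m_*,\ldots,J-1 .
\end{equation}
In words, the population share of any set of clusters is at least the probability that the set contains the whole smaller arm. Let $\bar Y_j$ be the mean outcome of cluster $j$.

\begin{theorem}\label{thm:overall}
\begin{itemize}
\item[(a)] There is an estimator of $\tau_\ITT$, linear or not, that is unbiased, affine-invariant and lies in $[-1,1]$ whenever the outcomes lie in $[0,1]$, if and only if \eqref{eq:hall} holds. It can then be taken to be a difference of convex combinations of the $\bar Y_j$ in the two arms.
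\item[(b)] If the inequalities \eqref{eq:hall} are strict, there are positive constants $\lambda_{zj}$, depending only on $m$ and the cluster sizes, for which
\begin{equation}\label{eq:pseudo}
\frac{\sum_jZ_j\lambda_{1j}\bar Y_j}{\sum_jZ_j\lambda_{1j}}-\frac{\sum_j(1-Z_j)\lambda_{0j}\bar Y_j}{\sum_j(1-Z_j)\lambda_{0j}}
\end{equation}
is unbiased for $\tau_\ITT$.
\item[(c)] If $R=n_{(J)}/n_{(1)}\le m_*/2$, such constants exist with $n_j\le\lambda_{zj}\le(1+2R/m_*)n_j$.
\end{itemize}
\end{theorem}

Park and Kang's estimator is \eqref{eq:pseudo} with $\lambda_{zj}=n_j$, so its bias is removed by entering adjusted cluster sizes. For example, with sizes $1,1,1,2$ and $m=2$, the adjusted sizes are $1,1,1,4$. The expected weight of the last cluster then rises from $1/3$ to its population share $2/5$. With the arm sizes of the Hong Kong study, part (c) allows household sizes to differ by a factor of $22$. For outcomes in $[0,1]$, the adjustment in (c) moves the estimate by at most $4R/m_*$.

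\section{Analyzing Heterogeneous Intent-to-Treat Effects}

\subsection{Overview}

Imagine starting from the fit to all $J$ clusters, which is the target $\beta$, and discarding the clusters outside $S$ one at a time. Suppose a cluster is kept with probability $\rho$. Giving it weight $1/\rho$ when it is kept preserves the expectations of the two sums in \eqref{eq:wls}, but not that of their ratio. A slightly larger weight, which depends on the cluster's leverage, preserves the expectation of the ratio exactly.

The construction thus has two steps. We first represent the actual assignment as the result of a sequence of coin tosses. We then update the weights after each toss. The intermediate fits involve unobserved outcomes, but the weights involve only covariates, and only the final fit is evaluated.

\subsection{Representing the Assignment as a Lottery}

Fix tuning constants $0<\bar\ell<\rho<\pi$, and put $\delta=\pi-\rho$ and $w=(1-\bar\ell)/(\rho-\bar\ell)$.

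Let $j_1,\ldots,j_J$ be a uniformly random ordering of the clusters, and let $\xi_1,\ldots,\xi_J$ be independent ${\rm Ber}(\rho)$ coins, independent of the ordering. At step $t$, cluster $j_t$ is discarded if $\xi_t=0$. The lottery ends at the first step $T$ at which only $m$ clusters remain undiscarded, counting those not yet visited, and these form $S$. If more than $m$ remain after $J$ steps, the lottery \emph{overflows}. In that case $T=J$, and $S$ is a uniformly random $m$-subset of the undiscarded clusters.

Given the coins and the positions that end up in $S$, the set $S$ is uniform. The lottery can therefore be drawn conditionally on the observed arm. We run it on the positions $1,\ldots,J$, place the clusters of $S$ at random on the selected positions, and place the other clusters at random on the rest.

\subsection{Weights and Estimator}

Start with $W_j=I$ for all $j$. Let $G_t=\sum_jX_j\T W_jX_j$ after $t$ steps, so $G_0=M$. For $t=1,\ldots,T$, put $j=j_t$ and $H_t=X_jG_{t-1}^{-1}X_j\T$. If $\|H_t\|>\bar\ell$, halt the updating for good. Otherwise set
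\begin{equation}\label{eq:weight}
W_j=\xi_t\,(I-H_t)(\rho I-H_t)^{-1}.
\end{equation}
Every undiscarded cluster has $I\preceq W_j\preceq wI$. Each $G_t$ is positive definite, because $H_t\prec I$ implies $G_{t-1}-X_j\T X_j\succ0$. Let $\sigma$ be the number of completed updates.

Call the draw \emph{regular} if it neither halts nor overflows. Then the final weights are positive definite on $S$ and zero elsewhere, and our estimator is the weighted ratio estimator $\widehat\beta=\beta(W)$.

To cover all draws, let $q_{jk}$ be the probability that $j,k\in S$ in the lottery, given the ordering and $\xi_1,\ldots,\xi_\sigma$. With $\iota=(1,0,\ldots,0)\T$ and $\bar y_k$ the mean of $y_k$, define
\begin{equation}\label{eq:est}
\widehat\beta=\frac1m\sum_{k\in S}\Big\{\bar y_k\,\iota+\sum_{j\in S}\frac{q_{kk}}{q_{jk}}\,G_\sigma^{-1}X_j\T W_j(y_j-\bar y_k\one)\Big\}.
\end{equation}
On a regular draw, $q_{jk}=1$ for $j,k\in S$ and \eqref{eq:est} reduces to $\beta(W)$. Applying the construction to both arms gives $\widehat\beta^*=\widehat\beta^{\langle1\rangle}-\widehat\beta^{\langle0\rangle}$.

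If the covariates encode disjoint strata, each within-cluster stratum indicator is an eigenvector of $H_t$, and so of $W_j$, by induction on $t$. A regular draw then estimates every stratum mean by a convex combination of the observed cluster means in that stratum.

\subsection{Theoretical Properties}

The first result holds for every sample size and every set of covariates. Below, $c\in\mathbb R^p$ is an arbitrary contrast.

\begin{theorem}\label{thm:unbiased}
The estimator $\widehat\beta^*$ is exactly unbiased for $\beta^*$ and affine-invariant. In each arm, the event $\mathcal R$ that the draw is regular satisfies
\begin{equation}\label{eq:regbias}
\big|\E\{c\T(\widehat\beta-\beta)1_{\mathcal R}\}\big|\le\big\{w\,P(\mathcal R^c)\,c\T M^{-1}c\big\}^{1/2}\,\|y-X\beta\| .
\end{equation}
If $\ell\le\pi\bar\ell/2$, then $P(\mathcal R^c)\le e^{-2\delta^2J}+p\,e^{-\pi/(8\ell)}$.
\end{theorem}

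Inequality \eqref{eq:regbias} shows that unbiasedness does not come from a rare but very large correction. When irregular draws are rare, the weights alone have removed almost all of the bias.

Irregular draws cannot always be avoided, since no weighted ratio estimator exists when $M_S$ is singular. If every $M_S$ is well conditioned, however, the problem of Section 2.3 has an exact solution.

\begin{theorem}\label{thm:always}
Suppose that $M_S\succeq\kappa M$ for some $\kappa>0$ and every set $S$ of $m$ clusters, that $\ell\le\kappa\bar\ell$ and $p\le m/2$, and that
\begin{equation}\label{eq:room}
\delta^2J\ \ge\ \log(2m)+p\log\frac{2w}{\pi\rho\kappa}.
\end{equation}
Then there is an estimator that is exactly unbiased for $\beta$, is a weighted ratio estimator with probability one, and equals $\widehat\beta$ with probability at least $1-2e^{-\delta^2J}$.
\end{theorem}

For fixed $\pi,\kappa$ and tuning constants, \eqref{eq:room} allows $p$ to be a small constant multiple of $J$. The next result shows how large the leverages can be. To state it, let $\Pi_j$ be the orthogonal projection onto the column space of $X_j$, and define
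\[
u_j=X_jM^{-1}c,\quad e_j=\Pi_jy_j-X_j\beta,\quad g_j=u_j\T e_j,\quad
\Xi=\Big(\sum_j\|u_j\|^4\Big)^{1/4}\Big(\sum_j\|e_j\|^4\Big)^{1/4}.
\]
Then $\sum_jg_j=0$ and $\sum_jg_j^2\le\Xi^2$. For example, $\Xi=O(J^{-1/2})$ if $\max_j\|u_j\|=O(1/J)$ and the average of $\|e_j\|^4$ is bounded.

\begin{theorem}\label{thm:threshold}
\begin{itemize}
\item[(a)] Fix $0<\ell_0<\bar\ell<\rho<\pi_0$, $r\ge1$ and $\epsilon>0$. Consider a sequence of trials with $J\to\infty$, $\pi\ge\pi_0$, $\ell\le\ell_0$, ${\rm rank}(X_j)\le r$ for all $j$, and $\|H_{jk}\|_F\le J^{-\epsilon}$ for all $j\ne k$. Then $P(\mathcal R^c)=O(J^{-A})$ for every $A>0$, and $c\T(\widehat\beta-\beta)=O_P(\Xi)$.
\item[(b)] Suppose the covariates are constant within cluster $j$, so $X_j=\one x_j\T$. Take $c=x_j$, and let $y$ equal $1$ in cluster $j$ and $0$ elsewhere. Any estimator $\widetilde\beta$ that is a weighted ratio estimator on an event $\mathcal R'$ satisfies
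\[
\E\{c\T(\widetilde\beta-\beta)1_{\mathcal R'}\}\le\pi-\|H_{jj}\|\,P(\mathcal R').
\]
In particular, no weighted ratio estimator is unbiased if $\|H_{jj}\|>\pi$.
\end{itemize}
\end{theorem}

We make three remarks. First, for cluster-level covariates with small cross-leverages, the threshold is exactly $\ell=\pi$. Below it, the factor $P(\mathcal R^c)$ in \eqref{eq:regbias} vanishes faster than any power of $J$. Above it, no choice of weights makes the bias vanish, although $c\T M^{-1}c\,\|y-X\beta\|^2\le1$ in (b). Second, with equal cluster sizes and independent Gaussian cluster-level covariates, the leverages concentrate at $p/J$ and the cross-leverages are $O_P(\sqrt{\log J/J})$. Part (a) then covers every limit $p/m<1$, while least squares is undefined for $p>m$. Third, some condition on cross-leverages is needed. If there are many strata, each made of a fixed number of clusters, then $\ell$ can be small while some stratum is very likely absent from the arm.

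Finally, we turn to inference. Let $g_j^{\langle z\rangle}$ and $\Xi_z$ be the quantities above for arm $z$, and put $\pi_1^*=m/J$ and $\pi_0^*=1-m/J$. Define
\[
V=\frac{J}{J-1}\sum_j\bigg\{\frac{(g_j^{\langle1\rangle})^2}{\pi_1^*}+\frac{(g_j^{\langle0\rangle})^2}{\pi_0^*}-(g_j^{\langle1\rangle}-g_j^{\langle0\rangle})^2\bigg\},\qquad
\widehat V=\sum_j\bigg\{\frac{u_j\T(Y_j-X_j\widehat\beta^{\langle Z_j\rangle})}{\pi^*_{Z_j}}\bigg\}^2 .
\]

\begin{theorem}\label{thm:clt}
Consider a sequence of trials with $\pi_0\le m/J\le1-\pi_0$ for a fixed $\pi_0>0$ and $h\log(2p)\to0$. In each arm use $\delta=h^{1/3}$ and $\bar\ell=\pi_0/2$. Then $P(\mathcal R)\to1$ and
\begin{equation}\label{eq:linear}
c\T(\widehat\beta-\beta)=\frac1\pi\sum_{j\in S}g_j+o_P(\Xi).
\end{equation}
If also $V>0$, $\Xi_z^2=O(V)$ and $\max_j(g_j^{\langle z\rangle})^2=o(V)$ for $z=0,1$, then
\[
V^{-1/2}c\T(\widehat\beta^*-\beta^*)\stackrel{D}{\to}N(0,1)\qquad\text{and}\qquad \widehat V/V\ge1+o_P(1).
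\]
The same holds for the estimator of Theorem \ref{thm:always} if its first condition holds in both arms with a fixed $\kappa$.
\end{theorem}

The limit of $JV$ is the variance that \citet{PK} obtain for fixed $p$, so exact unbiasedness costs nothing to first order. Cluster sizes may grow, and when $h=O(p/J)$ the leverage condition allows $p=o(J/\log J)$. In comparison, the unweighted fit can have bias of order $p/J$, which exceeds its standard error once $p\gg J^{1/2}$ \citep{LD}. If $c$ is the mean covariate vector, then $c\T\beta^*=\tau_\ITT$, so we also obtain an exactly unbiased, weighted version of the regression adjustment of \citet{Lin} and \citet{SD}.

\section{Conclusion}

The bias of ratio estimators in CRTs can be removed by reweighting alone, provided that the clusters are not too influential. For the overall effect, the exact requirement is \eqref{eq:hall}. For heterogeneous effects, the limit is reached when leverage equals the allocation probability.

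For the overall effect we suggest \eqref{eq:pseudo}, whose adjusted sizes can be fixed before randomization. For heterogeneous effects we suggest averaging \eqref{eq:est} over many draws of the lottery, which keeps unbiasedness and invariance and cannot increase the variance. The fraction of regular draws can be checked without outcomes, and it may be low in a small trial with rare covariate levels.

The results have three limitations. Theorem \ref{thm:always} is an existence result, and we have no fast algorithm for its rare branch. In the regime of Theorem \ref{thm:threshold}(a), we prove a rate but not a limiting distribution. We have not studied the estimators by simulation or on trial data.

\newpage
\section*{Supplementary Material}

Section \ref{sec:lemmas} collects the tools, and Section \ref{sec:proofs} proves the theorems in order. The letter $C$ denotes constants that depend only on quantities held fixed in the relevant theorem and on the moment order in use.

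\appendix

\section{Useful Lemmas}\label{sec:lemmas}

\begin{lemma}[Known results]\label{lem:known}
\begin{itemize}
\item[(i)] {\rm\citep{Strassen}} Random subsets $F,S$ of a finite set can be coupled so that $F\subseteq S$ if and only if $P(F\in\mathcal A)\le P(S\text{ contains a member of }\mathcal A)$ for every family $\mathcal A$ of possible values of $F$.
\item[(ii)] {\rm\citep{BT}} If a family is closed under taking subsets and contains a fraction $d_k$ of all $k$-sets, then $d_k^{1/k}$ is non-increasing in $k\ge1$.
\item[(iii)] {\rm\citep[Theorem 2.2]{Tropp}} If $0\preceq A_j\preceq\ell I_p$, $\sum_{j=1}^JA_j=I_p$ and $S$ is a uniform subset of size $\pi J$, then $P\{\lambda_{\min}(\sum_{j\in S}A_j)\le\pi/2\}\le p\,e^{-\pi/(8\ell)}$.
\item[(iv)] {\rm(Jacobi's formula; see \citealp{DW})} Let $A$ have full column rank $p$. If a set $B$ of $p$ rows is drawn with probability $\det(A_B)^2/\det(A\T A)$, then $\E(A_B^{-1}v_B)=(A\T A)^{-1}A\T v$ for every vector $v$.
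\end{itemize}
\end{lemma}

Let $\beta_t=\beta(W)$ after $t$ updates, so $\beta_0=\beta$. Put
\[
K_t=G_t^{-1},\quad H^t_{kl}=X_kK_tX_l\T,\quad u_k^t=X_kK_tc,\quad e_k^t=\Pi_ky_k-X_k\beta_t,
\]
and let $\eta_t=\xi_t/\rho-1$ and $Q_t=(I-H_t)^{-1}$. Note that $\E\eta_t=0$.

\begin{lemma}\label{lem:step}
For $t\le\sigma$ and $j=j_t$,
\begin{equation}\label{eq:step}
K_t=K_{t-1}-\eta_tK_{t-1}X_j\T Q_tX_jK_{t-1},\qquad \beta_t=\beta_{t-1}+\eta_tK_{t-1}X_j\T Q_te_j^{t-1}.
\end{equation}
Consequently, for all $k,l$ and for $a\in\{u,e\}$,
\begin{equation}\label{eq:step2}
H^t_{kl}=H^{t-1}_{kl}-\eta_tH^{t-1}_{kj}Q_tH^{t-1}_{jl},\qquad a_k^t=a_k^{t-1}-\eta_tH_{kj}^{t-1}Q_ta_j^{t-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $D=W_j-I$, so $G_t=G_{t-1}+X_j\T DX_j$. If $\xi_t=0$, then $D=-I$. If $\xi_t=1$, then $D=(1-\rho)(\rho I-H_t)^{-1}$ and $I+DH_t=\rho(\rho I-H_t)^{-1}(I-H_t)$. In both cases $(I+DH_t)^{-1}D=\eta_tQ_t$. Since $G_tK_{t-1}X_j\T=X_j\T(I+DH_t)$, it follows that
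\[
K_tX_j\T D=\eta_tK_{t-1}X_j\T Q_t .
\]
Substitute this into $K_t-K_{t-1}=-K_tX_j\T DX_jK_{t-1}$ and $\beta_t-\beta_{t-1}=K_tX_j\T D(y_j-X_j\beta_{t-1})$; the latter follows from the normal equations at step $t-1$. Finally, $X_j\T Q_t(I-\Pi_j)=0$, so $y_j$ may be replaced by $\Pi_jy_j$.
\end{proof}

Put $T^*=\lceil(1-\delta/2)J\rceil$ and $\Lambda=1+\log(2/\delta)$. Call the lottery \emph{slow} if fewer than $J-m$ of the first $T^*$ coins are zero. A lottery that is not slow has no overflow and has $T\le T^*$.

\begin{lemma}\label{lem:lottery}
We have $P(\sum_{t\le J}\xi_t\ge m)\le e^{-2\delta^2J}$, $P(\text{slow})\le e^{-\delta^2J/2}$, and
\[
\sum_{t\le T^*}\frac1{J-t+1}\le\Lambda,\qquad \E(J-T)\le\frac{\delta J}{1-\pi}+\sqrt{\frac{J}{1-\pi}} .
\]
\end{lemma}

\begin{proof}
The first two bounds are Hoeffding's inequality. For the second, the expected number of zeros is at least $(1-\pi+\delta)(1-\delta/2)J\ge J-m+\delta J/2$. The third holds because $J-T^*+1\ge\max(1,\delta J/2)$. For the fourth, $T$ is the minimum of $J$ and a negative binomial waiting time with mean $J(1-\pi)/(1-\pi+\delta)\ge J-\delta J/(1-\pi)$ and variance at most $J/(1-\pi)$.
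\end{proof}

We also use the following consequence of Taylor's theorem. If $s\ge2$, $x$ is a point of a Euclidean space and $\Delta$ is a mean-zero random vector in it, then
\begin{equation}\label{eq:taylor}
\E\|x+\Delta\|^s\le\|x\|^s+C_s\big(\|x\|^{s-2}\E\|\Delta\|^2+\E\|\Delta\|^s\big).
\end{equation}
The constant depends only on $s$, because the Hessian of $\|x\|^s$ has norm at most $s(s-1)\|x\|^{s-2}$.

\section{Proofs of the Theorems in the Main Paper}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:overall}}

Write $a_j=n_j/N$ and $a(B)=\sum_{j\in B}a_j$. The ratio $\binom km/\binom Jm$ is non-increasing in $m$. Hence \eqref{eq:hall} says that, for each of the two arms $S$,
\begin{equation}\label{eq:hall2}
a(B)\ge P(S\subseteq B)\quad\text{for every set $B$ of clusters.}
\end{equation}

(a) Suppose $\widehat\tau$ has the three properties. Let $Y^{\langle0\rangle}$ equal $1$ everywhere, and let $Y^{\langle1\rangle}$ equal $1$ on $B$ and $0$ elsewhere, so $\tau_\ITT=a(B)-1$. If the treated arm lies in $B$, all observed outcomes are equal and invariance gives $\widehat\tau=0$. Otherwise $\widehat\tau\ge-1$. Taking expectations gives \eqref{eq:hall2} for the treated arm. Exchanging the two potential outcomes and using $\widehat\tau\le1$ gives it for the control arm.

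Conversely, taking complements in \eqref{eq:hall2} and using Lemma \ref{lem:known}(i), we can couple $S$ with a random cluster $L$ of law $(a_j)$ so that $L\in S$. Then $\sum_{j\in S}P(L=j\mid S)\,\bar y_j$ is a convex combination with expectation $\sum_ja_j\bar y_j$. Take the difference between the arms.

(b) Fix an arm and let $\phi(x)=\E\log\sum_{j\in S}e^{x_j}-\sum_ja_jx_j$ for $x\in\mathbb R^J$. This convex function is unchanged when a constant is added to all $x_j$. By assumption, the minimum $\gamma$ of $a(B)-P(S\subseteq B)$ over nonempty proper $B$ is positive. With $B_v=\{j:x_j\le v\}$,
\[
\phi(x)\ge\E\max_{j\in S}x_j-\sum_ja_jx_j=\int_{\min x}^{\max x}\{a(B_v)-P(S\subseteq B_v)\}\,dv\ge\gamma(\max x-\min x).
\]
So $\phi$ has a minimizer. With $\lambda_j=e^{x_j}$, its first-order condition is $\E(1_{j\in S}\lambda_j/\sum_{k\in S}\lambda_k)=a_j$ for all $j$, which is unbiasedness.

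(c) On the box $n_j\le\lambda_j\le2n_j$, let $\psi_j(\lambda)=\E(1_{j\in S}/\sum_{l\in S}\lambda_l)$. Exchanging the labels $j$ and $k$ multiplies $\sum_{l\in S}\lambda_l$ by at most $1+2R/m_*\le2$, so $\psi_k/\psi_j\le1+2R/m_*$. Hence $\lambda\mapsto(n_j\max_k\psi_k/\psi_j)_j$ maps the box continuously into itself. By Brouwer's theorem it has a fixed point, which obeys the stated bounds. At that point $\lambda_j\psi_j$ is proportional to $n_j$. Since $\sum_j\lambda_j\psi_j=1$, we get $\lambda_j\psi_j=a_j$. \qed

\subsection{Proof of Theorem \ref{thm:unbiased}}

Let $\mathcal G_t$ be generated by the whole ordering and $\xi_1,\ldots,\xi_t$. Then $\{\sigma\ge t\}\in\mathcal G_{t-1}$, and $\eta_t$ is independent of $\mathcal G_{t-1}$. By \eqref{eq:step},
\begin{equation}\label{eq:mart}
\E\beta_\sigma=\beta,\qquad \E K_\sigma=M^{-1}.
\end{equation}

If $j,k$ are undiscarded after $\sigma$ steps, then $q_{jk}>0$. This is clear on a regular draw. On any other draw, all remaining coins may equal one, and the final random subset may contain both clusters because $m\ge2$. Discarded clusters have $W_j=0$ and $q_{jj}=0$. Using $\sum_jK_\sigma X_j\T W_j\one=\iota$ and $\sum_kq_{kk}=m$, we find
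\[
\E(\widehat\beta\mid\mathcal G_\sigma)=\frac1m\sum_kq_{kk}\Big\{\bar y_k\iota+\sum_jK_\sigma X_j\T W_j(y_j-\bar y_k\one)\Big\}=\beta_\sigma .
\]
So $\widehat\beta$ is unbiased. It is linear in $y$ and equals $\iota$ when $y=\one$, so $\widehat\beta^*$ is affine-invariant.

By \eqref{eq:mart}, the left side of \eqref{eq:regbias} equals $|\E\{c\T(\beta_\sigma-\beta)1_{\mathcal R^c}\}|$. With $W$ the block diagonal weight matrix, $\beta_\sigma-\beta=K_\sigma X\T W(y-X\beta)$. The Cauchy--Schwarz inequality gives
\[
\{c\T(\beta_\sigma-\beta)\}^2\le c\T K_\sigma c\cdot w\|y-X\beta\|^2 .
\]
A second application, with \eqref{eq:mart}, proves \eqref{eq:regbias}.

Clusters in $S$ always have $W_j\succeq I$, so $G_t\succeq M_S$ for $t\le\sigma$. If $M_S\succeq\pi M/2$, then $\|H_t\|\le2\ell/\pi\le\bar\ell$ at every step and there is no halt. Lemma \ref{lem:known}(iii), with $A_j=M^{-1/2}X_j\T X_jM^{-1/2}$, and Lemma \ref{lem:lottery} now bound $P(\mathcal R^c)$. \qed

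\subsection{Proof of Theorem \ref{thm:always}}

We construct a joint law of weights and a uniform $m$-set $S$ that does not involve $y$. The estimator draws the weights from their conditional law given the observed arm.

\textit{Step 1: two lotteries.} Let $\gamma=e^{-\delta^2J}$. With probability $1-\gamma$, run the lottery until $m$ clusters remain. With probability $\gamma$, run it with the same $\rho$ until $m-1$ remain. In case of overflow, stop after $J$ steps without a final selection. Before every step at least $m$ clusters are undiscarded, so $G_{t-1}\succeq\kappa M$ and $\|H_t\|\le\ell/\kappa\le\bar\ell$. There is thus no halt, and the final weights satisfy $\E\beta(W)=\beta$ as in \eqref{eq:mart}. By Lemma \ref{lem:lottery}, either lottery overflows with probability at most $\gamma^2$.

If the first lottery is used and does not overflow, output $W$ and its support $S$, which is uniform given this event. Let $\mathcal E$ be the complementary event, so $\gamma\le P(\mathcal E)\le\gamma+\gamma^2$.

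\textit{Step 2: reducing the support on $\mathcal E$.} Draw $p$ rows $B$ of $W^{1/2}X$ as in Lemma \ref{lem:known}(iv). Put $W'=W^{1/2}I_BW^{1/2}$, where $I_B$ is the diagonal indicator matrix of $B$. Then $W'$ is block diagonal and positive semi-definite, $X\T W'X$ is invertible, and $\E\{\beta(W')\mid W,\mathcal E\}=\beta(W)$. The weights $W'$ are supported on the set $F$ of clusters meeting $B$, which consists of at most $p$ undiscarded clusters.

Let $\mu$ be the law of $F$ given $\mathcal E$. It suffices to couple $F\sim\mu$ with a uniform $m$-set $S\supseteq F$ and to output $(W',S)$ on $\mathcal E$. Indeed, $S$ is then uniform overall, the fit is unbiased, and off $\mathcal E$ it can be identified with a regular draw of $\widehat\beta$.

\textit{Step 3: the marriage condition.} Let $\mathcal A$ be a nonempty family of sets of size at most $p$, and let $v_k$ be the probability that a uniform $k$-set contains a member of $\mathcal A$. By Lemma \ref{lem:known}(i), we must show $\mu(\mathcal A)\le v_m$. We may assume $v_m<1$. Since $p\le m/2$, we have $v_m\ge(\pi/2)^p$. Lemma \ref{lem:known}(ii) gives
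\[
1-v_{m-1}\ge(1-v_m)^{1-1/m}\ge(1-v_m)(1+v_m/m).
\]
Given $\mathcal E$, with probability at least $\gamma(1-\gamma^2)/(\gamma+\gamma^2)=1-\gamma$ the second lottery was used without overflow. In that case $F$ lies in a uniform $(m-1)$-set. Therefore
\[
\mu(\mathcal A)\le v_{m-1}+\gamma\le v_m-v_m(1-v_m)/m+\gamma .
\]
This proves the claim when $1-v_m\ge\gamma m(2/\pi)^p$.

Suppose instead that $0<1-v_m<\gamma m(2/\pi)^p$. Some $m$-set $S_0$ contains no member of $\mathcal A$, so $1-\mu(\mathcal A)\ge\mu(F\subseteq S_0)$. Let $S'$ be the final set of undiscarded clusters. By the Cauchy--Binet formula and $I\preceq W_j\preceq wI$ on $S'$,
\[
P(F\subseteq S_0\mid W,\mathcal E)=\frac{\det(\sum_{j\in S_0}X_j\T W_jX_j)}{\det(X\T WX)}\ge\frac{\det M_{S_0\cap S'}}{w^p\det M}.
\]
In the second lottery, any $p$ or fewer given clusters all lie in $S'$ with probability at least $\rho^p$. By Cauchy--Binet again, the expectation of $\det M_{S_0\cap S'}$ in that lottery is at least $\rho^p\det M_{S_0}\ge(\rho\kappa)^p\det M$. The use of the second lottery implies $\mathcal E$ and has probability at least $1/2$ given $\mathcal E$. Hence, by \eqref{eq:room},
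\[
1-\mu(\mathcal A)\ge\tfrac12(\rho\kappa/w)^p\ge\gamma m(2/\pi)^p>1-v_m ,
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}

(a) Let $\mathcal F_t$ be generated by $j_1,\xi_1,\ldots,j_t,\xi_t$, and let $U_t$ be the set of unvisited clusters. Given $\mathcal F_{t-1}$, the cluster $j_t$ is uniform on the $J-t+1$ elements of $U_{t-1}$, and $\xi_t$ is independent of it. Since $\delta\ge\pi_0-\rho$, the quantity $\Lambda$ is bounded and the lottery is slow with exponentially small probability.

Fix $s\ge4$ and put $\zeta=\bar\ell-\ell_0$. Let $f_{kl}^t=\|H_{kl}^t\|_F$. Set $d_{kl}^t=f_{kl}^t$ for $k\ne l$ and $d_{kk}^t=\|H_{kk}^t-H_{kk}\|_F$. Define
\[
\Phi_t=\sum_{k,l\in U_t}(d_{kl}^t)^s,\qquad \nu=T\wedge T^*\wedge\min\{t:\Phi_t>\zeta^s\}.
\]
Consider a step $t\le\nu$ and omit the superscript $t-1$. For $k\in U_{t-1}$ we have $\|X_kK_{t-1}X_k\T\|\le\ell_0+\zeta=\bar\ell$, so the step does not halt. Since $M_{U_{t-1}}\preceq G_{t-1}$,
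\begin{equation}\label{eq:rowsum}
\sum_{j\in U_{t-1}}f_{kj}^2=\tr\big(X_kK_{t-1}M_{U_{t-1}}K_{t-1}X_k\T\big)\le\tr\big(X_kK_{t-1}X_k\T\big)\le r .
\end{equation}
Given $j_t=j$, the increment of the $(k,l)$ block in \eqref{eq:step2} has mean zero and Frobenius norm at most $Cf_{kj}f_{jl}$. Removing $j$ from the unvisited set can only decrease $\Phi$. By \eqref{eq:taylor}, with all indices in $U_{t-1}$,
\[
\E(\Phi_t\mid\mathcal F_{t-1})\le\Phi_{t-1}+\frac{C}{J-t+1}\sum_j\sum_{k,l\ne j}\big(d_{kl}^{s-2}f_{kj}^2f_{jl}^2+f_{kj}^sf_{jl}^s\big).
\]
Here $f_{jl}=d_{jl}$, $f_{kj}\le\zeta\le1$ and $d_{kl}^{s-2}d_{jl}^2\le d_{kl}^s+d_{jl}^s$. Each summand is thus at most $f_{kj}^2(d_{kl}^s+2d_{jl}^s)$, and by \eqref{eq:rowsum} the triple sum is at most $3r\Phi_{t-1}$. Iterating and using Lemma \ref{lem:lottery},
\[
\E\Phi_\nu\le e^{C\Lambda}\Phi_0\le CJ^{2-s\epsilon}.
\]
If $\Phi_\nu\le\zeta^s$ and the lottery is not slow, then $\nu=T$ and the draw is regular. Markov's inequality, with $s$ large, gives $P(\mathcal R^c)=O(J^{-A})$.

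Next, for $a\in\{u,e\}$, let $\Gamma^a_t=\sum_{k\in U_t}\|a_k^t\|^4$. For $t\le\nu$, \eqref{eq:step2}, \eqref{eq:taylor} and \eqref{eq:rowsum} give
\[
\E(\Gamma^a_t\mid\mathcal F_{t-1})-\Gamma^a_{t-1}\le\frac{C}{J-t+1}\sum_{j\ne k}\big(f_{kj}^2\|a_k\|^2\|a_j\|^2+f_{kj}^4\|a_j\|^4\big)\le\frac{C\,\Gamma^a_{t-1}}{J-t+1}.
\]
So $\E\Gamma^a_{t\wedge\nu}\le C\Gamma^a_0$. The martingale $c\T\beta_{t\wedge\nu}$ has increments $\eta_t(u^{t-1}_{j_t})\T Q_te^{t-1}_{j_t}$ for $t\le\nu$. By their orthogonality and the Cauchy--Schwarz inequality,
\[
\E\{c\T(\beta_\nu-\beta)\}^2\le\sum_{t\le T^*}\frac{C}{J-t+1}\big(\E\Gamma^u_{(t-1)\wedge\nu}\,\E\Gamma^e_{(t-1)\wedge\nu}\big)^{1/2}\le C\,\Xi^2 .
\]
Since $\widehat\beta=\beta_\nu$ with probability tending to one, (a) follows.

(b) We have $c\T\beta=n_jx_j\T M^{-1}x_j=\|H_{jj}\|$. For a weighted ratio estimator, $c\T\beta(W)=\omega\,x_j\T(X\T WX)^{-1}x_j$ with $\omega=\one\T W_j\one$. This is zero if $j\notin S$. It is always in $[0,1]$, because $X\T WX\succeq\omega x_jx_j\T$. Hence $\E(c\T\widetilde\beta\,1_{\mathcal R'})\le\pi$. \qed

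\subsection{Proof of Theorem \ref{thm:clt}}

Since $h\ge p/J$, we have
\begin{equation}\label{eq:delta}
\delta^2J\ge\max(h^{-1/3}p,\ J^{1/3})\to\infty .
\end{equation}
Also $h\Lambda^2\to0$, so we may assume $h\Lambda\le1$. Keep $\mathcal F_t$ and $f^t_{kl}$ from the previous proof, and now let
\[
\nu=T\wedge T^*\wedge\min\{t:G_t\not\succeq\pi M/2\}.
\]
For $t\le\nu$ we have $\|H_t\|\le2h/\pi$. For large $J$ there is therefore no halt up to $\nu$, and $\|Q_t-I\|\le Ch$. Moreover, for every cluster $k$,
\begin{equation}\label{eq:rowsum2}
\sum_{j=1}^J(f_{kj}^{t-1})^2=\tr\big(X_kK_{t-1}MK_{t-1}X_k\T\big)\le(2/\pi)^2\,\tr H_{kk}\le Ch .
\end{equation}
Since $G_t\succeq M_S$, Lemmas \ref{lem:known}(iii) and \ref{lem:lottery} show that, with probability tending to one, the draw is regular and $\nu=T$.

\textit{Step 1: the vectors $u_k^t$ and $e_k^t$ move little.} For $a\in\{u,e\}$, let $A_a=\sum_k\|a_k^0\|^4$ and $\Psi^a_t=\sum_k\|a_k^t-a_k^0\|^4$, with sums over all clusters. Then $\sum_k\|a_k^t\|^4\le8(A_a+\Psi_t^a)$. Consider $t\le\nu$ and omit the index $t-1$. By \eqref{eq:step2}, \eqref{eq:taylor}, the Cauchy--Schwarz inequality and \eqref{eq:rowsum2},
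\begin{align*}
(J-t+1)\{\E(\Psi_t^a\mid\mathcal F_{t-1})-\Psi^a\}
&\le C\sum_{j,k}\big(f_{kj}^2\|a_k-a_k^0\|^2\|a_j\|^2+f_{kj}^4\|a_j\|^4\big)\\
&\le Ch\sqrt{\Psi^a(A_a+\Psi^a)}+Ch^2(A_a+\Psi^a)\\
&\le C\big(\Psi^a/\Lambda+h^2\Lambda A_a\big).
\end{align*}
The last line uses $h\sqrt{xv}\le x/\Lambda+h^2\Lambda v$ and $h\Lambda\le1\le\Lambda$. Iterating from $\Psi_0^a=0$ gives
\begin{equation}\label{eq:psi}
\E\Psi^a_{t\wedge\nu}\le Ch^2\Lambda^2A_a\quad\text{for all }t .
\end{equation}

\textit{Step 2: linearization.} For $t\le\nu$ and $j\in U_{t-1}$, let $r_{tj}=(u_j^{t-1})\T(I-H_{jj}^{t-1})^{-1}e_j^{t-1}-g_j$. Then
\[
|r_{tj}|\le Ch\|u_j^{t-1}\|\|e_j^{t-1}\|+\|u_j^{t-1}-u_j^0\|\|e_j^{t-1}\|+\|u_j^0\|\|e_j^{t-1}-e_j^0\| .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:psi}, $\E(1_{t\le\nu}\sum_jr_{tj}^2)\le Ch\Lambda\sqrt{A_uA_e}=Ch\Lambda\,\Xi^2$. Orthogonality of martingale increments now gives
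\[
\E\Big\{c\T(\beta_\nu-\beta)-\sum_{t\le\nu}\eta_tg_{j_t}\Big\}^2=\E\Big(\sum_{t\le\nu}\eta_tr_{tj_t}\Big)^2\le Ch\Lambda^2\,\Xi^2=o(\Xi^2).
\]

\textit{Step 3: removing the lottery.} Suppose there is no overflow. Since $\sum_jg_j=0$,
\[
\sum_{t\le T}\eta_tg_{j_t}-\frac1\pi\sum_{j\in S}g_j=\sum_{t=1}^Jb_tg_{j_t},
\]
where $b_t=\xi_t(1/\rho-1/\pi)$ for $t\le T$ and $b_t=1-1/\pi$ for $t>T$. Given the coins, the right side is a permutation statistic with mean zero and variance at most $(J-1)^{-1}\sum_tb_t^2\sum_jg_j^2$. Here $\sum_tb_t^2\le C(\delta^2J+J-T)$, whose expectation is $o(J)$ by Lemma \ref{lem:lottery}. The difference is therefore $o_P(\Xi)$, and \eqref{eq:linear} follows.

\textit{Step 4: two arms.} Put $v_j=g_j^{\langle1\rangle}/\pi_1^*+g_j^{\langle0\rangle}/\pi_0^*$, so that $\sum_jv_j=0$. Applying \eqref{eq:linear} to each arm gives
\[
c\T(\widehat\beta^*-\beta^*)=\sum_jZ_jv_j+o_P(V^{1/2}).
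\]
The sum has mean zero and variance $\pi_1^*\pi_0^*J(J-1)^{-1}\sum_jv_j^2=V$. H\'ajek's central limit theorem \citep[Theorem 1]{LiDing} states that such a sum is asymptotically Normal if $m/J$ stays away from $0$ and $1$ and $\max_jv_j^2/\sum_jv_j^2\to0$. Both conditions hold.

For the variance estimator, let $\widehat g_j=u_j\T(y_j-X_j\widehat\beta)$ in either arm. With probability tending to one, $\sum_j(\widehat g_j-g_j)^2\le(A_u\Psi^e_\nu)^{1/2}$, which is $o_P(V)$ by \eqref{eq:psi}. Also, $\sum_{j\in S}g_j^2$ has mean $\pi\sum_jg_j^2=O(V)$ and variance at most $\sum_jg_j^4=o(V^2)$. Hence
\[
\widehat V=\sum_{z=0}^1\frac1{\pi_z^*}\sum_j(g_j^{\langle z\rangle})^2+o_P(V)\ge V\{1+o_P(1)\}.
\]

Finally, for fixed $\kappa$, \eqref{eq:delta} and $h\to0$ imply the remaining conditions of Theorem \ref{thm:always} for large $J$. Its estimator then equals $\widehat\beta$ with probability tending to one. \qed

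\end{document}
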